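# The Worst-Case Test Error of Averaged Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to train a linear classifier in parallel is to fit $M$ classifiers on independent samples of size $T$ and average their weights. We show that in dimension $p$, with probability $1-\delta$, the zero-one test error of the average is $O((K+p\ln(MT)+\ln(1/\delta))/T)$, where $K$ counts the mistakes the classifiers make on their own samples. No margin or norm assumption is needed. We also give lower bounds for $p\ge4$ and $\delta\le1/4$, in the range where the rate is below a small constant. For $K=0$ and $MT\ge p^2$, the rate is optimal in the worst case over training rules. For hard-margin support vector machines the worst-case error is $\Omega((p\ln M+\ln(1/\delta))/T)$, so adding processes can raise the error without improving confidence.

## 1 Introduction

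Averaging independently trained models is attractive for large learning problems because it needs only one round of communication [12, 19]. Building on Nesterov and Vial [14], Lee and Bockermann [12] showed that the number of averaged stochastic gradient descent (SGD) runs controls the confidence with which a convex objective is minimized. Their experiments with support vector machines (SVMs) measure test accuracy instead, and find that it tends to become higher and less variable with more runs.

Their proof rests on Jensen's inequality, which fails for the zero-one loss. A single run that is confidently wrong on an example can outweigh all the others, so the average might inherit the mistakes of every run.

We study how far their guarantee extends to test accuracy when no margin is assumed. It turns out that the gain in confidence does not extend, and that averaging can increase the error. However, for runs that fit their own data, the worst-case error grows by at most a logarithmic factor.

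Throughout, $\|\cdot\|$ is the Euclidean norm, and $C,C_0,C_1,\dots$ and $c_0$ are positive universal constants.

### 1.1 Test Error of a Single Run

Examples $(x,y)\in\mathbb R^{p-1}\times\{-1,1\}$ are drawn from a distribution $P$. We identify an example with the nonzero vector $z=y(x,1)\in\mathbb R^p$. A classifier $w=(v,b)\in\mathbb R^p$ makes a *mistake* on $z$ if $\langle w,z\rangle\le0$, and its test error is

$$\operatorname{err}(w):=P(\langle w,z\rangle\le0).$$

We call $P$ *separable* if some $w$ has zero error. A training rule is *consistent* if it makes no mistake on its training sample whenever that is possible. One such rule is the *hard-margin SVM*, which minimizes $\|v\|$ subject to $\langle w,z\rangle\ge1$ on the sample. The confidence level is $1-\delta$, with $\delta\in(0,1)$.

The following known bounds are our point of comparison.

**Theorem 1** ([2, 3]). *Draw $T\ge2$ i.i.d. examples from a separable $P$. With probability at least $1-\delta$, every $w$ without training mistakes has error $O((p\ln T+\ln(1/\delta))/T)$, and the hard-margin SVM has error $O((p+\ln(1/\delta))/T)$.*

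### 1.2 Test Error of an Aggregate Run

Let $X_1,\dots,X_M$ be independent samples of $T$ i.i.d. examples each, and put $N=TM$. Run $i$ returns a vector $w^i$. The aggregate average and the total number of local training mistakes are

$$\bar w_M^\circ:=\frac1M\sum_{i=1}^Mw^i,\qquad K:=\sum_{i=1}^M\#\{z\in X_i:\langle w^i,z\rangle\le0\},$$

where examples are counted with multiplicity.

Every mistake of $\bar w_M^\circ$ is a mistake of some run, so $\operatorname{err}(\bar w_M^\circ)\le\sum_i\operatorname{err}(w^i)$. By Carathéodory's theorem, at most $p+1$ terms are needed in this sum. These arguments lose a factor of order $\min\{M,p\}$ against Theorem 1. Our main result, proved in Appendices A and B, removes that factor.

**Theorem 2** (Test Error of an Aggregate Average). *Let $M\ge2$ and let $P$ be any distribution. With probability at least $1-\delta$, simultaneously for all $w^1,\dots,w^M\in\mathbb R^p$,*

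$$\operatorname{err}(\bar w_M^\circ)\le C\,\frac{K+p\ln N+\ln(1/\delta)}{T}.\tag{1}$$

Since (1) is uniform, it covers SGD, exact solvers, and runs that communicate. It also covers normalization or any other positive reweighting of the outputs. Each process needs to report only one extra integer for the bound to be evaluated. The bound is informative when $K$ and $p\ln N$ are small compared with $T$.

The analyses in [12, 14, 19] concern convex objectives, as does the aggregation by Radon points of Kamp et al. [8]. For classification, McDonald, Hall and Mann [13] gave a small partitioned data set on which averaged perceptrons fail to separate separable data. We know of no earlier margin-free bound for random partitions that avoids the factor $\min\{M,p\}$.

## 2 Lower Bounds

In this section we assume that

$$p\ge4,\qquad M\ge2,\qquad\delta\le\tfrac14,\qquad T\ge20\,\bigl(p\ln N+\ln(1/\delta)\bigr).\tag{2}$$

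The distributions we construct depend on these parameters. The proofs are in Appendix C.

### 2.1 Support Vector Machines

**Theorem 3** (Averaged SVMs). *Under (2), there is a separable distribution on which the average of $M$ hard-margin SVMs satisfies*

$$\mathbb P\left(\operatorname{err}(\bar w_M^\circ)\ge\frac{(p-2)\ln(2M)+\ln(1/\delta)}{20\,T}\right)>\delta.$$

Compared with the single SVM of Theorem 1, the dimension term is larger by a factor of order $\ln M$, and the confidence term has not decreased. This does not contradict [12, Theorem 2], which requires $M$ to be large relative to the radius of the domain. In our example the SVM weights have norm at least $M$.

### 2.2 Other Consistent Rules

**Theorem 4** (Averaged Consistent Runs). *Assume (2), and let $\kappa=\lfloor(p-1)/3\rfloor$. There are a separable distribution and a deterministic consistent rule, applied separately to each $X_i$, such that*

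$$\mathbb P\left(\operatorname{err}(\bar w_M^\circ)\ge\frac{\kappa\ln(N/\kappa)}{20\,T}\right)\ge\frac13.$$

The construction adapts the familiar coupon-collector argument for a single consistent classifier. See [10] for a recent study of that case.

Let $\epsilon^*$ be the smallest $\epsilon$ such that $\mathbb P(\operatorname{err}(\bar w_M^\circ)>\epsilon)\le\delta$ for all separable distributions and all consistent rules. Theorems 2–4 give the following.

**Corollary 1.** *Under (2), if $N\ge p^2$ then*

$$\epsilon^*=\Theta\left(\frac{p\ln N+\ln(1/\delta)}{T}\right).$$

*Under (2), the same rate is tight for the hard-margin SVM alone whenever $M\ge T^a$ for a fixed $a>0$, with constants depending on $a$.*

Two logarithmic gaps remain. For general rules we do not decide between $\ln N$ and $\ln(N/p)$ when $N=p^{1+o(1)}$. For SVMs we do not decide between $\ln N$ and $\ln M$ when $M=T^{o(1)}$.

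## 3 Random Partitions

Theorem 2 follows from a statement about a fixed set of points that is split at random. It says that classifiers which nearly fit their own parts are very unlikely to have a sum that is wrong everywhere.

**Theorem 5** (Random Partition). *Let $M\ge2$, let $z_1,\dots,z_m\in\mathbb R^p$ be nonzero, and let the colors $\chi_1,\dots,\chi_m$ be independent and uniform on $\{1,\dots,M\}$. Call the coloring* bad *if there are $w^1,\dots,w^M$ with*

$$\sum_{i=1}^M\langle w^i,z_j\rangle\le0\ \text{ for all }j,\qquad\#\{j:\langle w^{\chi_j},z_j\rangle\le0\}\le c_0\frac mM.\tag{3}$$

*Then $\mathbb P(\text{bad})\le(mM)^{C_0p}\exp(-c_0m/M)$.*

The vectors in (3) have $Mp$ parameters, but the bound pays for only $O(p)$. The reason is that the proof enumerates only the scales $\sum_i|\langle w^i,z_j\rangle|$, and three linear functionals describe these well enough. This step uses the Cauchy sketches of Indyk [7]. Once the scales are fixed, we adapt the symmetrization argument for $\ell_1$ subspace embeddings of Talagrand [17] and Cohen and Peng [4].

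Theorem 5 also has a geometric consequence, proved in Appendix D.

**Corollary 2** (Tverberg Partitions with Tolerance). *Let $M\ge2$, $d\ge1$ and $t\ge0$. Assign each of*

$$m\ge CM\bigl(t+d\ln(dM)+\ln(1/\delta)\bigr)$$

*points of $\mathbb R^d$ independently and uniformly to one of $M$ parts. With probability at least $1-\delta$, the convex hulls of the parts have a common point after the deletion of any $t$ points.*

Any partition with this property needs $\Omega(M(t+d))$ points in the worst case, since each part needs $t+1$ points and Tverberg's bound $(M-1)(d+1)+1$ is sharp. Soberón and Strausz [16] showed that $(t+1)(M-1)(d+1)+1$ points suffice. Soberón [15] used random partitions to obtain $Mt+\tilde O(\sqrt t)$ for fixed $M$ and $d$, and De Loera and Hogan [5] related random Tverberg partitions to separability of data. For constant $\delta$, Corollary 2 is within a factor $O(\ln(dM))$ of optimal in all three parameters at once.

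## A Probability Bound for a Random Partition

We prove Theorem 5 with $c_0=2^{-21}$. Besides symmetrization and Bernstein's inequality, we use three published results.

- **Sign patterns** [18, 6]. If $s\ge r$, then $s$ real polynomials of degree at most $\Delta$ in $r$ variables realize at most $(8e\Delta s/r)^r$ sign vectors in $\{-,0,+\}^s$.
- **Contraction** [11]. For independent uniform signs $\varepsilon_j$, a bounded set $U$ of vectors and a 1-Lipschitz function $\phi$, we have $\mathbb E\sup_{u\in U}\sum_j\varepsilon_j\phi(u_j)\le\mathbb E\sup_{u\in U}\sum_j\varepsilon_ju_j$.
- **Talagrand's inequality** [9, Theorem 1.1]. Let $Z=\sup_h\sum_jh_j(\chi_j)$ over a countable family, where the $\chi_j$ are independent, $|h_j|\le1$ and $\mathbb Eh_j(\chi_j)=0$. Put $\sigma^2=\sup_h\sum_j\mathbb Eh_j(\chi_j)^2$. Then for $x>0$,

$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\left(-\frac{x^2}{2\sigma^2+4\mathbb EZ+3x}\right).$$

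*Proof.* By restricting to their span, we may assume that the $z_j$ span $\mathbb R^p$, so $p\le m$. Put $n=m/M$ and $L=\ln(2M)$. We may also assume $n\ge C_1pL$, where $C_1$ is chosen in Step 4. Otherwise the claimed bound exceeds one for large $C_0$, because $\ln(mM)\ge L/2$.

**Step 1: Three functionals describe the scales.** Suppose that $w^1,\dots,w^M$ satisfy (3). Replace $(w^1,w^2)$ by $(w^1+u,w^2-u)$ for a small generic $u$. This preserves (3) and ensures that

$$r_j:=\sum_i|\langle w^i,z_j\rangle|>0\quad\text{for all }j.$$

Let $G\in\mathbb R^{3\times p}$ have rows $\sum_i\gamma_{ki}w^i$ for $k=1,2,3$, where the $\gamma_{ki}$ are independent standard Cauchy variables. By stability of the Cauchy law, each $Gz_j/r_j$ is distributed as a vector $\Gamma$ of three independent standard Cauchy variables. The density of $\Gamma$ is at most $\pi^{-3}$, and each coordinate exceeds $s$ in absolute value with probability at most $2/(\pi s)$. Hence

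$$\mathbb E\|\Gamma\|^{-2}\le1+\frac{4\pi}{\pi^3}<2,\qquad\mathbb P(\|\Gamma\|>16)\le3\cdot\frac{2\sqrt3}{16\pi}<\frac14.$$

Put $\rho_j=r_j/\|Gz_j\|$. By Markov's inequality, each of the following two properties fails with probability less than $1/2$:

$$\sum_j\rho_j^2\le4m,\qquad\#\{j:\rho_j\ge1/16\}\ge m/2.\tag{4}$$

Fix a $G$ that satisfies both and has $Gz_j\ne0$ for all $j$. Define the $m\times M$ matrix

$$A_{ji}=\frac{\langle w^i,z_j\rangle}{\|Gz_j\|}.\tag{5}$$

Its $j$th row has $\ell_1$ norm $\rho_j$ and a nonpositive sum.

**Step 2: A small family of projections.** For any $G\in\mathbb R^{3\times p}$ with all $Gz_j\ne0$, let $\Pi(G)$ be the orthogonal projection of $\mathbb R^m$ onto the subspace

$$\bigl\{(\langle w,z_j\rangle/\|Gz_j\|)_{j\le m}:w\in\mathbb R^p\bigr\}.$$

Write $q_j=\|Gz_j\|^2$ and $S=\sum_jz_jz_j^\top\prod_{l\ne j}q_l$. The matrix $S$ is positive definite, and the usual formula for a projection gives $\Pi(G)_{jk}=a_{jk}/\sqrt{b_{jk}}$, where

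$$a_{jk}=\Bigl(\prod_lq_l\Bigr)z_j^\top\operatorname{adj}(S)\,z_k,\qquad b_{jk}=q_jq_k(\det S)^2.$$

These are polynomials in the $3p$ entries of $G$, of degrees at most $2mp$ and $4mp$ respectively. Since $|\Pi(G)_{jk}|\le1$, the signs of

$$a_{jk}\quad\text{and}\quad a_{jk}^2-\Bigl(\frac h{2m^2}\Bigr)^2b_{jk},\qquad j,k\le m,\quad h=1,\dots,2m^2,$$

determine every entry of $\Pi(G)$ to within $1/(2m^2)$. There are between $3p$ and $3m^4$ such polynomials, so they realize at most $(32em^5)^{3p}\le(mM)^{30p}$ sign vectors.

Choose one $\Pi(G)$ for each sign vector that occurs, and call the resulting family $\mathcal P$. It has at most $(mM)^{30p}$ members and does not depend on the coloring. Every $\Pi(G)$ is entrywise within $1/(2m^2)$ of a member of $\mathcal P$.

**Step 3: A bad coloring forces a large deviation.** Let $\phi(u)=\min\{1,\max\{-u,0\}\}$. For $\Pi\in\mathcal P$ define

$$J=\{j:\Pi_{jj}\le4p/m\},$$

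$$\mathcal A=\Bigl\{A\in\mathbb R^{m\times M}:\ \sum_j\Bigl(\sum_i|A_{ji}|\Bigr)^2\le4m,\ \ \max_{j,i}|(A-\Pi A)_{ji}|\le\frac1m\Bigr\},$$

$$Z_\Pi=\sup_{A\in\mathcal A}\ \sum_{j\in J}\Bigl(\frac1M\sum_i\phi(A_{ji})-\phi(A_{j\chi_j})\Bigr).$$

Since $\operatorname{tr}\Pi=p$, at most $m/4$ indices lie outside $J$.

Suppose the coloring is bad. Take $G$ and $A$ from (5), and let $\Pi\in\mathcal P$ approximate $\Pi(G)$. We have $\Pi(G)A=A$, and (4) gives $\sum_j\rho_j\le2m$. Each entry of $A-\Pi A=(\Pi(G)-\Pi)A$ is therefore at most $2m/(2m^2)=1/m$ in absolute value. Thus $A\in\mathcal A$.

By (4), at least $m/4$ indices $j\in J$ have $\rho_j\ge1/16$. The negative entries of such a row carry at least half of its $\ell_1$ norm, so $\sum_i\phi(A_{ji})\ge1/32$. On the other hand, (3) gives $\sum_j\phi(A_{j\chi_j})\le c_0n$. Consequently,

$$\text{the coloring is bad}\quad\Longrightarrow\quad\max_{\Pi\in\mathcal P}Z_\Pi\ge\frac n{128}-c_0n\ge\frac n{256}.\tag{6}$$

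**Step 4: The expectation of $Z_\Pi$.** Fix $\Pi\in\mathcal P$. For independent uniform signs $\varepsilon_j$, put

$$Y_{ki}=\sum_{j\in J}\varepsilon_j\mathbf 1\{\chi_j=i\}\Pi_{jk}.$$

We apply symmetrization, then contraction conditionally on the colors, and then the two conditions defining $\mathcal A$:

$$\begin{aligned}\mathbb EZ_\Pi&\le2\,\mathbb E\sup_{A\in\mathcal A}\sum_{j\in J}\varepsilon_jA_{j\chi_j}\le2+2\,\mathbb E\sup_{A\in\mathcal A}\sum_{j\in J}\varepsilon_j(\Pi A)_{j\chi_j}\\&=2+2\,\mathbb E\sup_{A\in\mathcal A}\sum_{k,i}A_{ki}Y_{ki}\le2+4\Bigl(m\sum_k\mathbb E\max_iY_{ki}^2\Bigr)^{1/2}.\end{aligned}\tag{7}$$

The last step uses the Cauchy–Schwarz and Jensen inequalities.

Each $Y_{ki}$ is a sum of independent centered terms. Because $\sum_j\Pi_{jk}^2=\Pi_{kk}$, its variance is at most $s_k^2:=\Pi_{kk}/M$. Because $\Pi_{jk}^2\le\Pi_{jj}\Pi_{kk}$, each term is bounded by $B_k:=(4p\,\Pi_{kk}/m)^{1/2}$. Bernstein's inequality and a union bound over $i$ give, for $u\ge0$,

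$$\mathbb P\Bigl(\max_i|Y_{ki}|>s_k\sqrt{2(L+u)}+B_k(L+u)\Bigr)\le e^{-u}.$$

Integrating and using $L\ge1$,

$$\mathbb E\max_iY_{ki}^2\le4s_k^2(L+1)+2B_k^2(L^2+2L+2)\le8s_k^2L+10B_k^2L^2.$$

We substitute this in (7) and use $\sum_k\Pi_{kk}=p$ to get

$$\mathbb EZ_\Pi\le2+4\sqrt{8pLn+40p^2L^2}.$$

For a sufficiently large $C_1$, this is at most $n/512$ whenever $n\ge C_1pL$.

**Step 5: Concentration.** The summands in $Z_\Pi$ are independent, centered and bounded by one. Their total variance is at most

$$\frac1M\sum_{j,i}\phi(A_{ji})^2\le\frac1M\sum_{j,i}|A_{ji}|\le2n.$$

By continuity, the supremum may be taken over a countable dense subset of $\mathcal A$. Talagrand's inequality with $x=n/512$ gives

$$\mathbb P(Z_\Pi\ge n/256)\le\exp\Bigl(-\frac{n}{5\cdot512^2}\Bigr)\le e^{-c_0n}.$$

The theorem follows from (6) and a union bound over $\mathcal P$. □

## B Error Bound for an Aggregate Average

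We deduce Theorem 2 from Theorem 5. The sets $\{z:\langle w,z\rangle\le0\}$ have VC dimension at most $p$, so by Sauer's lemma they cut out at most $(s+1)^p$ subsets of any $s$ points. We also use the relative Vapnik–Chervonenkis inequality [1] in the following form. For $s$ i.i.d. examples, with probability at least $1-\delta/3$, every $w$ with empirical error $\widehat{\operatorname{err}}(w)$ satisfies

$$\operatorname{err}(w)\le2\,\widehat{\operatorname{err}}(w)+\frac4s\ln\frac{12(2s+1)^p}{\delta}.\tag{8}$$

*Proof.* Put $\Lambda=p\ln N+\ln(1/\delta)$, so that $\Lambda\ge\ln2$. We may assume $T\ge C_2\Lambda$ for a large $C_2$, since otherwise (1) is trivial.

We first pass to independent colors. Extend each $X_i$ to an infinite i.i.d. sequence. Let $s=\lfloor N/2\rfloor\ge N/3$, and draw independent uniform colors $\chi_1,\dots,\chi_s$, independently of the data. Let $z_j$ be the first unused example in sequence $\chi_j$. Given the colors, the $z_j$ are i.i.d. with law $P$, so they are independent of the colors.

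Each color occurs a binomial number of times, with mean at most $T/2$. By Chernoff's bound, with probability at least $1-Me^{-T/6}\ge1-\delta/3$ no color occurs more than $T$ times. On this event the $z_j$ occupy distinct positions in the original samples, with $z_j\in X_{\chi_j}$.

Now condition on $z_1,\dots,z_s$. There are at most $N^p$ sets of the form $E(w)=\{j:\langle w,z_j\rangle\le0\}$. Apply Theorem 5 to each of them that has at least $C_3M\Lambda$ elements. The probability that the coloring is bad on any of these sets is at most

$$N^p\,N^{2C_0p}\,e^{-c_0C_3\Lambda}\le\delta/3$$

for a sufficiently large $C_3$.

With probability at least $1-\delta$, both favorable events and (8) hold. Take any $w^1,\dots,w^M$ and put $E=E(\bar w_M^\circ)$. The first condition of (3) holds on $E$. If $|E|\ge C_3M\Lambda$, the second condition must fail, and this implies $K>c_0|E|/M$. In either case,

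$$\widehat{\operatorname{err}}(\bar w_M^\circ)=\frac{|E|}s\le\frac{3\,(C_3\Lambda+K/c_0)}T.$$

The last term of (8) is $O(\Lambda/N)$, so (1) follows. □

## C Constructions for the Lower Bounds

We use two elementary facts. First, $1-q\ge e^{-2q}$ for $0\le q\le1/2$. Second, a random variable $F\in[0,1]$ satisfies $\mathbb P(F\ge a)\ge(\mathbb EF-a)/(1-a)$ for $0<a<1$.

*Proof of Theorem 3.* Let $e_0,\dots,e_{p-2}$ be the standard basis of $\mathbb R^{p-1}$. Choose $r\le p-2$ and $q$ with $rq\le1/2$. The distribution has

- *rare examples* $(e_k-e_0,\,+1)$ for $k=1,\dots,r$, each of mass $q$;
- two *anchors* $(e_0/M,\,+1)$ and $(-e_0/M,\,-1)$, which share the remaining mass equally.

Suppose a sample contains both anchors. Their constraints say that $v_0\ge M(1+|b|)$. Each rare example $k$ in the sample then requires $v_k\ge1+v_0-b\ge M+1$. The unique hard-margin SVM is therefore

$$b=0,\qquad v_0=M,\qquad v_k=\begin{cases}M+1&\text{if rare example }k\text{ is in the sample},\\0&\text{otherwise.}\end{cases}\tag{9}$$

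Applying this to the whole support shows that the distribution is separable.

The classifier (9) has value $1$ on the rare examples it has seen and $-M$ on the others. So if all samples contain both anchors, the average misclassifies every rare example that is absent from even one sample. By (2), the probability that some sample lacks an anchor is at most $2M(3/4)^T<0.01$. We now make two choices of $r$ and $q$, both admissible by (2).

First take $r=p-2$ and $q=\ln(2M)/(2T)$. A given sample misses a given rare example with probability at least $1/(2M)$. Some sample misses it with probability at least $1-e^{-1/2}>0.39$. Hence, with probability at least $0.3$, at least $r/8$ rare examples are each missed by some sample. Allowing for the anchors, the error is at least $(p-2)\ln(2M)/(16T)$ with probability at least $0.29>\delta$.

Next take $r=1$ and $q=\ln(1/\delta)/(4T)$. The first sample misses the rare example with probability at least $\sqrt\delta\ge2\delta$. Conditioning on this only makes the anchors more likely. So the error is at least $\ln(1/\delta)/(4T)$ with probability greater than $\delta$.

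We use the choice with the larger error. The claim follows because $\max\{\alpha/16,\alpha'/4\}\ge(\alpha+\alpha')/20$. □

The same distribution shows why $K$ in (1) adds up the mistakes of the runs. Take $r=M\le p-2$, and let run $i$ return (9) as if it had seen every rare example except the $i$th. Each run has error $q$, while the average has error $Mq=\mathbb EK/T$.

*Proof of Theorem 4.* Put $\ell=\ln(N/\kappa)$ and $n=\lceil4T/(\kappa\ell)\rceil$. By (2) we have $0<\kappa\ell\le T$, so $4\le n\le5T/(\kappa\ell)$.

Take $\kappa$ disjoint blocks of three coordinates in $\mathbb R^{p-1}$. Each block carries $n$ atoms $(1,a,a^2)$, for $a=1,\dots,n$, which are zero outside the block. An example is $(yu,y)$, where $y$ is a uniform sign and $u$ is an independent uniform atom. Each atom has mass $q=1/(\kappa n)$.

With $b=0$, a classifier amounts to one quadratic polynomial in $a$ for each block, and it is correct where that polynomial is positive. For $h=0,\dots,n$ let

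$$Q_h(a)=(a-h)^2-\tfrac12.$$

On $\{1,\dots,n\}$ this polynomial is at most $n^2$, and it is positive except at $a=h$. In particular, using $Q_0$ in every block separates the distribution.

The rule works as follows. In each block, let $h$ be the largest index of an atom absent from the sample, or $0$ if none is absent. Return $R^hQ_h$ in that block, where $R=2Mn^2$. This makes no training mistake. On samples not supported on these atoms, the rule may return any consistent vector.

Suppose that in some block the largest $h$ among the $M$ runs is $H\ge1$. The sum of the outputs at atom $H$ is at most

$$-R^H/2+(M-1)R^{H-1}n^2<0,$$

so the average misclassifies that atom.

For a fixed block, let $Y$ count the pairs consisting of a sample and an atom absent from it. Since $2qT\le\ell/2$,

$$\mathbb EY=Mn(1-q)^T\ge\frac{4N}{\kappa\ell}e^{-\ell/2}=\frac{4e^{\ell/2}}\ell\ge1.$$

The indicators counted by $Y$ are independent across samples. Within a sample they are negatively correlated, because $(1-2q)^T\le(1-q)^{2T}$. Thus $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$, and $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$.

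With probability at least $1/3$, at least $\kappa/4$ blocks therefore contain a misclassified atom. The error is then at least $\kappa q/4=1/(4n)\ge\kappa\ell/(20T)$. □

## D Tolerance Bound for a Random Partition

*Proof of Corollary 2.* Given the points $x_j\in\mathbb R^d$, put $z_j=(x_j,1)$ and $n=m/M$. Suppose that after deleting $t$ points, the convex hulls $H_1,\dots,H_M$ of the parts have no common point. We claim that there are affine functions $f_i$ with $f_i>0$ on $H_i$ and $\sum_if_i=0$.

If some $H_i$ is empty, take $f_i=1-M$ and let all the other functions equal $1$. Otherwise, strictly separate the compact convex set $H_1\times\dots\times H_M$ from the diagonal subspace of $(\mathbb R^d)^M$. This gives vectors $u_i$ with $\sum_iu_i=0$ such that the numbers $\mu_i=\min_{x\in H_i}\langle u_i,x\rangle$ have a positive sum $\mu$. Take $f_i(x)=\langle u_i,x\rangle-\mu_i+\mu/M$.

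For large $C$ we have $t\le c_0n$, so the coefficient vectors of the $f_i$ satisfy (3). By Theorem 5, this happens with probability at most $(nM^2)^{C_0(d+1)}e^{-c_0n}$. For large $C$, the assumption on $m$ gives both $C_0(d+1)\ln(nM^2)\le c_0n/2$ and $\ln(1/\delta)\le c_0n/2$. The probability is therefore at most $\delta$. □
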